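# Collision-Free and Deadlock-Free Formation Path Following of Arbitrarily Many AUVs with an Order-Optimal Activation Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider vehicles in three dimensions that have bounded acceleration and must stay close to level cruise. Two vehicles with turning radius $\rho$ and minimum safe distance $d$ must begin to evade at a distance of order $\sqrt{\rho d}+d$. We prove that a constant multiple of this distance suffices for any number of vehicles that start that far apart. Our collision avoidance task is safe under all commands that use at most half of the maneuvering envelope, and its communication range is optimal up to a squared logarithm. It also cannot deadlock: under commands that separate the vehicles that obey them, it switches off in finite time. This yields collision-free convergence to every feasible formation with larger spacing, and applies to underactuated underwater vehicles that start near trim. We assume exact states, a known constant current, ideal communication, and a short preview of the commands. The constant depends only on the margin in speed and climb rate, but it is very large.

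## I. Introduction

A fleet of autonomous underwater vehicles (AUVs) on a survey has three tasks: to avoid collisions, to keep a formation, and to follow a path. Null-space-based behavioral control designs these tasks separately and ranks them by priority. Matouš, Pettersen and Paliotta [1] applied it to any number of underactuated AUVs in three dimensions. Their collision avoidance (COLAV) task acts on vehicles that are closer than an *activation distance*. They note that it gives no guarantee, and recommend adding a security distance of unspecified size. Their stability analysis covers only path following.

Two questions remain. How must the activation distance grow with the fleet? And do the other tasks still converge after COLAV has intervened? The first answer determines how tight a formation can be flown undisturbed. The second determines whether the tasks can be designed separately.

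For two vehicles with $d\ll\rho$, a swerve starting at a distance of order $\sqrt{\rho d}$ is enough, and such a trigger is used in the simulations of [2]. Pairwise maneuvers can conflict, however, and the reachability method of [3] is guaranteed for three vehicles. Guarantees for larger fleets rely on a backup maneuver, such as a reserved disc [4], a shared evading maneuver [5], or a loiter circle [6]. These can constrain vehicles that are a distance of order $\rho$ apart. Moreover, safety does not imply progress: barrier function controllers can deadlock [7], and a deadlock is reported in [6]. Designing the entire transient avoids this, for initial conditions near a known one [8].

This paper answers both questions under the assumptions of Sections II and III. The smallest possible activation distance is $\Theta(\sqrt{\rho d}+d)$, uniformly in the number of vehicles and with no logarithmic loss. It is attained by a decentralized task that does not know the vehicles' goals and still never deadlocks. We know of no published method that guarantees safety at this distance for every fleet size. The result is a scaling law, and its constant is far too large for direct use.

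The construction works on many time scales. Let $\tau$ be the time needed for one swerve. On a time scale $s$, roughly $(s/\tau)^3$ nearby vehicles can ignore a common plan for long, because only sparse sets of vehicles are left to their own commands. Displacements of size $s^2$ reduce the number of conflicts by roughly $(s/\tau)^{-4}$. The product is summable over the scales.

The use of nested scales is inspired by the solution of the three-dimensional angel problem [9], [10]. We also use the hand position [11], priority orders [12], parallel peeling of sparse graphs [13], and the probabilistic method [14].

Section II gives the model and Section III the objectives. Section IV constructs the COLAV task, and Section V proves the main theorem. Section VI treats formation path following and the lower bound, and Section VII concludes. The lemmas are proved in the appendices.

## II. Model

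### A. Vehicle Model

We use the five-degree-of-freedom model of [1]. Unlike [1], we take the constant current $V_c$ as known, and work in a frame that moves with the water:

$$
\begin{aligned}
\dot x&=\mathbf R(\theta,\psi)[u,v,w]^{\rm T},\qquad \dot\theta=q,\qquad \dot\psi=r/\cos\theta,\\
\dot v&=X_v(u)r+Y_v(u)v,\qquad \dot w=X_w(u)q+Y_w(u)w+g_0\sin\theta .
\end{aligned}\tag{1}
$$

Here $\mathbf R$ is the rotation with pitch $\theta$ and yaw $\psi$, the functions $X_v,Y_v,X_w,Y_w$ are affine, and $g_0$ is constant. Each of $\dot u,\dot q,\dot r$ equals a smooth function of the state plus its own input. Let $U>0$ be the cruise speed.

**Assumption 1.** $Y_v(U)<0$, $Y_w(U)<0$, and $g_0<U|Y_w(U)|$.

### B. Maneuvering Envelope

We write a velocity as
$$\nu=U[(1+e_1)\cos\chi,\ (1+e_1)\sin\chi,\ e_2]^{\rm T},$$
where $\chi$ is the course and $e=(e_1,e_2)$ is the deviation from level cruise. Let $\mathcal V(\beta)=\{\nu:|e|\le\beta\}$. The *envelope* consists of the curves with Lipschitz velocity that satisfy

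$$|\ddot p|\le a,\qquad \dot p\in\mathcal V(\beta).\tag{2}$$

Its turning radius is $\rho=U^2/a$. The *hand point* [11] of a vehicle is $p=x+\mathbf R[l,0,0]^{\rm T}$.

**Lemma 1.** Under Assumption 1, there are $l,a>0$, $\beta\in(0,\frac12]$ and a neighborhood $\mathcal N$ of $0\in\mathbb R^4$ with the following property. If $(\psi-\chi,v,\theta,w)$ starts in $\mathcal N$, the hand point can follow exactly any curve (2) with matching initial position and velocity. Along the motion, $u\ge U/2$, $|\theta|\le\pi/4$, and all velocities and inputs are bounded.

*Proof.* See Appendix A.

From here on we use only (2), with any $\beta\in(0,\frac12]$.

## III. Control Objectives

Let $d_C$ be the activation distance. The $n$ vehicles start with arbitrary courses, and

$$|p_i(0)-p_j(0)|\ge d_C\quad(i\ne j),\qquad \dot p_i(0)\in\mathcal V(\beta/2).\tag{3}$$

The COLAV task reports trajectories $y_i$ to the lower-priority tasks, which return acceleration commands $c_i$. We say that vehicle $i$ *obeys* when $\ddot y_i=c_i$.

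**Assumption 2.** The commands depend causally on the reports, and the resulting equations have solutions. They satisfy $|c_i|\le a/2$, and $\dot y_i$ does not leave $\mathcal V(\beta/2)$ while vehicle $i$ obeys. They can be evaluated $d_C/(10U)$ ahead of real time.

The last condition holds for any known feedback law, because our reports are computed ahead of real time.

**Assumption 3.** The vehicles have distinct indices, a common clock and frame, and exact knowledge of their own states. Vehicles within a range $d_R$ exchange data instantly.

We call the commands *separating* if the following holds for every $i$. Whenever vehicles $1,\dots,i$ obey from some time on, regardless of the past and of the other vehicles,
$$\liminf_{t\to\infty}|y_j-y_{j'}|>d_C\qquad(j<j'\le i).$$
Globally convergent tracking of well-spaced references is one example.

The objectives are as follows.

- **(O1) Safety.** Every $p_i$ satisfies (2), and $|p_i-p_j|>d$ at all times for $i\neq j$.
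- **(O2) Activation.** While no other vehicle is within $d_C$ of $p_i$, we have $y_i=p_i$ and $\ddot p_i=c_i$.
- **(O3) Locality.** Each COLAV decision uses only data held by vehicles within $d_R$.
- **(O4) No deadlock.** If the commands are separating, then after a finite time $y_i=p_i$ and $\ddot p_i=c_i$ for all $i$.

## IV. Control System

We choose units with $U=a=\rho=1$. The letters $C,C_0,C_1,C_2$ denote constants that depend only on $\beta$, and $C$ may change between occurrences. None of them depends on the design parameter $A\ge1/\eta$, which is fixed last.

### A. Scales and Offsets

Define
$$\eta=\beta/1000,\quad \tau=A(\sqrt d+d),\quad d_C=40\tau,\quad \sigma=\max\{1,\tau\},\quad L=1+\ln(\sigma/\tau),$$
$$\lambda_k=64^{k^2},\qquad s_k=\lambda_k\tau,\qquad W_k=\eta2^{-k}s_k^2/\sigma .$$

The *levels* are $k=0,\dots,K$, where $K$ is the largest $k$ with $s_k\le1/8$, or $0$ if there is none. Thus $s_k\le\sigma$ at every level. If $K\ge1$, then $\sigma=1$ and $\tau\le1/512$.

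A level is *short* if $s_k\le\tau L$, and *long* otherwise. Let $k_*$ be the largest short level and $s_*=s_{k_*}$.

Level $k$ divides time into *windows* $I_m^k=[ms_k,(m+1)s_k]$. On each window, vehicle $i$ has the offset

$$b_i^k=(1-\phi)\,\xi^k_{i,m}+\phi\,\xi^k_{i,m+1},\qquad \phi=3\mu^2-2\mu^3,\quad \mu=t/s_k-m.\tag{4}$$

The *knots* $\xi_{i,m}^k$ lie in the ball $B(W_k)$ of radius $W_k$ about the origin. They vanish for $m\le2$. For $m\ge3$, they are chosen at time $t_m^k=(m-3)s_k$, higher levels first. For any knots,

$$\sum_k|\dot b_i^k|\le6\eta,\qquad \sum_k|\ddot b_i^k|\le24\eta.\tag{5}$$

The position $p_i$, the report $y_i$ and the *base* $z_i$ are related by

$$p_i=y_i+b_i^0,\qquad y_i=z_i+\sum_{k\ge1}b_i^k.\tag{6}$$

The reports do not depend on level $0$, and are computed $4\tau$ ahead of real time. Unless we write $p_i$, distances between vehicles refer to the reports.

### B. Right of Way and Berths

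Let $o(t)$ move on a horizontal circle with unit speed and turn rate $1/16$. The *berths* are the points of the moving lattice $o(t)+\tau\mathbb Z^3$. Each vehicle owns one berth, and a berth may have several owners.

At each multiple of $\tau$, before any knots are chosen, vehicle $i$ is declared *free* for the next step of length $\tau$ if one of the following holds.

- **(F1)** No other vehicle is within $2\tau$ of it.
- **(F2)** It is within $4\tau$ of its berth, and at most one vehicle of lower index is within $2\tau$ of it.

Otherwise it is *held*. At $t=0$, all vehicles are free. A set of diameter $2\tau$ contains at most two free vehicles at the start of a step, since the highest index among three would violate both rules.

A held vehicle within $\tau$ of its berth is *parked*. At the start of each step, every free vehicle takes the berth nearest to it. If this changes its berth and a parked owner of the new berth remains, one such owner is *displaced*: it receives the free vehicle's former berth.

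Free vehicles obey. Held vehicles follow $\ddot z_i=h_i(t,\dot z_i)$, where $h_i$ is the vector field

$$\dot\chi=\omega_i(t),\qquad \dot e=\tfrac14(\gamma_i(t)-e),\qquad |\omega_i|\le\tfrac18,\quad|\gamma_i|\le\beta/8.\tag{7}$$

The *program* $(\omega_i,\gamma_i)$ is initially $(1/16,0)$. A vehicle revises it whenever it becomes held or is displaced. A revision leaves the next unit of time unchanged. It then brings $z_i$ to the vehicle's berth within time $C\sigma$ and keeps it there. Such a program is constructed in Appendix C.

### C. Forecasts

Let $k\ge1$ and $m\ge3$. Let $\hat z_i$ be the motion that $z_i$ would have if the vehicle were held from $t_m^k$ on. The *forecast* on $I_m^k$ is
$$f_{i,m}^k=\hat z_i+\sum_{k'>k}b_i^{k'}.$$
It is known at $t_m^k$, because the program is fixed $1\ge4s_k$ ahead and $b_i^{k'}$ is fixed $2s_{k'}\ge4s_k$ ahead. At level $0$, we put $f_{i,m}^0=y_i$.

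### D. Knots at Long Levels

At long levels, a vehicle cannot hear all the vehicles that it may meet. Nearby vehicles therefore spread out with respect to every possible passer-by.

A *probe* consists of a window $J$ of level $k_*$ and an affine motion $\ell$ with speed at most $2$. A curve is *$\varepsilon$-close* to the probe if it is within $\varepsilon$ of $\ell(t)$ at some time $t\in J$. A *grid probe* has its velocity, and its position at the start of $J$, in $\frac{\tau^2}2\mathbb Z^3$. The *load* of a level $k\ge k_*$ is the largest number of forecasts $f_{i,m}^k$ that are $s_k^2$-close to one probe with $J\subset I_m^k$, over all $m\ge3$.

Fix a long level and drop the superscript $k$. Vehicle $i$ is *exempt* at $t_m$ if all of the following hold:

- $s_k^2>\tau$;
- $z_i$ has the position and velocity of its berth;
- its offsets at higher levels vanish on $[t_m,t_m+4s_k]$.

An exempt vehicle takes $\xi_{i,m}=0$.

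For a grid probe $\alpha$ in $I_m$, let $Z_{i\alpha}(\xi,\xi')$ be the indicator that $f_{i,m}+(1-\phi)\xi+\phi\xi'$ is $3s_{k-1}^2$-close to $\alpha$. At time $t_m$, define $F_{i\alpha}(\xi)$ as follows.

- For $\alpha$ in $I_m$, it is the mean of $Z_{i\alpha}(\xi,\cdot)$ over $B(W_k)$.
- For $\alpha$ in $I_{m-1}$ with $m\ge4$, it is $Z_{i\alpha}(\xi_{i,m-1},\xi)$, or $0$ if vehicle $i$ was exempt at $t_{m-1}$.

Partition space into cubes of side $\tau L$. The non-exempt vehicles in each cube choose their knots jointly so that

$$\sum_iF_{i\alpha}(\xi_{i,m})\le2\sum_i\mathbb EF_{i\alpha}+\ln|\mathcal A|\qquad(\alpha\in\mathcal A).\tag{8}$$

Here $\mathbb E$ is the mean over $B(W_k)$, and $\mathcal A$ is the finite set of grid probes for which some $F_{i\alpha}$ in the cube is not identically zero.

Such a choice exists. For independent uniform knots, the inequality $\exp x\le1+2x$ on $[0,1]$ gives
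$$\mathbb E\sum_{\alpha\in\mathcal A}\exp\sum_i(F_{i\alpha}-2\mathbb EF_{i\alpha})\le|\mathcal A|.$$

### E. Knots at Short Levels

The logarithm in (8) would enter the activation distance. At short levels, we therefore work with actual conflicts. For nonnegative weights $F_{ij}$ on pairs of vehicles, define the *density*
$$D(F)=\max_{S\ne\emptyset}\frac1{|S|}\sum_{\{i,j\}\subset S}F_{ij}.$$
It is monotone and subadditive. We identify a graph with its $0$–$1$ weights, so a graph with an edge has density at least $1/2$.

Fix a short level. Put $\varepsilon_0=d$ and $\varepsilon_k=5W_{k-1}$ for $k\ge1$. Then $\varepsilon_k\le W_k$, where for $k=0$ we use

$$W_0=\eta\min\{\tau^2,\tau\}\ge\eta Ad.\tag{9}$$

The graph $G_m^k$ joins two vehicles if their forecasts come within $3W_k$ during $I_m^k$. The graph $H_m^k$ joins them if their curves $f_{i,m}^k+b_i^k$ come within $\varepsilon_k$ during $I_m^k$.

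For $\zeta,\zeta'\in B(2W_k)$, let $Z_{ij}^m(\zeta,\zeta')$ be the indicator that
$$\min_{I_m}|f_{i,m}-f_{j,m}+(1-\phi)\zeta+\phi\zeta'|\le\varepsilon_k .$$
Let $\bar Z_{ij}^m(\zeta)$ be its mean over $\zeta'$. At time $t_m$, put

$$F_{ij}(\zeta)=\bar Z_{ij}^m(\zeta)+\tfrac1{64}Z_{ij}^{m-1}(\xi_{i,m-1}-\xi_{j,m-1},\zeta),\tag{10}$$

omitting the last term if $m=3$. Note that $F_{ji}(\zeta)=F_{ij}(-\zeta)$. Let $\bar F_{ij}$ be the mean of $F_{ij}$ over $B(2W_k)$.

We use the threshold $\Theta_k=C_02^k(\varepsilon_k/W_k)^2N_k$. If $K=0$, we set $N_0=C_1$. Otherwise,

$$
\begin{aligned}
V_k&=s_k^4(s_k^2+s_*),& M_k&=\lambda_k^3+L^2V_k\tau^{-4},\\
N_K&=C_1^{K+1}M_K,& N_{k-1}&=C_116^k\frac{V_{k-1}}{V_k}N_k+C_1^kM_{k-1}.
\end{aligned}\tag{11}
$$

The knots are chosen in three steps.

1. For $\lceil C_2L\rceil$ rounds, remove simultaneously all vehicles whose total weight $\bar F$ to the remaining vehicles is at most $4\Theta_k$. Remove any survivors in one further round.
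2. Partition space into half-open cubes of side $18s_k$, with eight colors given by coordinate parity. Order the vehicles by decreasing round, then by color, then by index.
3. In this order, vehicle $i$ chooses a knot with
$$\sum_{j\text{ earlier}}F_{ij}(\xi_{i,m}-\xi_{j,m})\le8\sum_{j\text{ earlier}}\bar F_{ij}.\tag{12}$$
It takes $\xi_{i,m}=0$ if no other vehicle is within $18s_k$.

Inequality (12) holds on average over $B(W_k)$, because $B(W_k)-\xi_{j,m}\subset B(2W_k)$. Hence it can be satisfied. Appendix D shows that $F_{ij}\equiv0$ for vehicles more than $18s_k$ apart, so the zero choice also satisfies it.

## V. Closed-Loop Analysis

Throughout this section, (3) and Assumptions 2 and 3 hold. We need five lemmas.

**Lemma 2.** The curves $p_i,y_i,z_i$ satisfy (2), and $\dot y_i\in\mathcal V(\beta/2)$. Each forecast $f_{i,m}^k$ has speed at most $2$ and acceleration at most $1$, and lies within $7s_k$ of $y_i(t_m^k)$. If $k\ge1$ and vehicle $i$ is free for a total time $\vartheta$ in $[t_m^k,t_m^k+4s_k]$, then $|\hat z_i-z_i|\le8s_k\vartheta$ on this interval.

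*Proof.* See Appendix B.

**Lemma 3.** At any time, a ball of radius $r\ge\tau$ contains at most $C(r/\tau)^3$ free vehicles. A ball of radius $r\ge\sigma$ contains at most $C(r/\tau)^3\sigma/\tau$ vehicles in total. A vehicle that is held and not displaced for a time $T=C\sigma$ is then parked.

*Proof.* See Appendix C.

**Lemma 4.** Let the long level $k$ have load at most $N$, and let $m\ge3$. Consider the vehicles that are exempt at neither $t_m^k$ nor $t_{m+1}^k$. For any probe in $I_m^k$, at most
$$C16^k(V_{k-1}/V_k)N+C\lambda_k^3$$
of their curves $f_{i,m}^k+b_i^k$ are $2s_{k-1}^2$-close to it.

*Proof.* See Appendix D.

**Lemma 5.** For suitable $C_0$ and $C_2$, independent of $C_1$, the following holds at each short level. Every knot depends only on data within distance $C\tau L^2$. If $D(G_m^k)\le N_k$ for all $m\ge3$, then $D(H_m^k)\le2^{11}\Theta_k$ for all $m\ge3$.

*Proof.* See Appendix D.

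**Lemma 6.** For a suitable $C_1$, we have $D(G_m^0)\le N_0\le C$ for all $m\ge3$.

*Proof.* See Appendix E.

**Theorem 1.** For every $\beta\in(0,\frac12]$ there are constants $A$ and $C$ with the following property. Let $U,a,d>0$ and $n$ be arbitrary, and put
$$d_C=40A\big(\sqrt{\rho d}+d\big),\qquad d_R=C\,d_C\ln^2(3+\rho/d).$$
Under Assumptions 2 and 3, the task of Section IV achieves (O1)–(O4) from every initial state (3).

*Remark.* No controller can keep the number of neighbors bounded. For small $d_C$, take a maximal $\sqrt{d_C}$-separated set of velocities $\nu_i\in\mathcal V(\beta/2)$, and start at $p_i=-\sqrt{d_C}\,\nu_i$. Then (3) holds. At time $\sqrt{d_C}$, on the order of $d_C^{-3/2}$ vehicles lie within $d_C/2$ of the origin, whatever their inputs.

*Proof of Theorem 1.*

*Safety.* Lemma 2 gives (2). On $[0,3\tau]$, all distances are at least $40\tau-9\tau>d$. For $m\ge3$, the edges of $H_m^0$ are exactly the pairs with $|p_i-p_j|\le d$ at some time in $I_m^0$. Lemmas 5 and 6 and (9) give
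$$D(H_m^0)\le C(d/W_0)^2\le C/A^2 .$$
Fix $A$ so that this is less than $1/2$. Then $H_m^0$ has no edges.

*Activation.* A held vehicle has a neighbor within $2\tau$ at the start of the step, and hence within $5\tau$ throughout it. If $\xi_{i,m}^0\ne0$, then vehicle $i$ has a neighbor within $18\tau$ at time $(m-3)\tau$. This neighbor stays within $30\tau$ until $(m+1)\tau$, when the knot ceases to act.

Passing from reports to positions adds at most $2W_0<\tau$. So a vehicle with no neighbor within $d_C$ is free and has $b_i^0=0$. This is (O2).

*Locality.* The rules of Section IV-B use a range $C\tau$. Long levels use $C\tau L$, and short levels use $C\tau L^2$ by Lemma 5. Computing $4\tau$ ahead and passing to positions adds $C\tau$. Finally, $L\le C\ln(3+1/d)$.

*No deadlock.* We show by induction on $i$ that vehicle $i$ is eventually free forever. Suppose this holds for all lower indices. Since the commands are separating, those vehicles are eventually more than $4\tau$ apart. From then on, at most one of them is within $2\tau$ of vehicle $i$. Thus vehicle $i$ is free whenever it starts a step within $4\tau$ of its berth.

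In particular, it is never again parked, and so never displaced. By Lemma 3, it cannot remain held forever. Once free, it takes a berth within $\tau$, and one step later it is within $\tau+\frac52\tau\le4\tau$ of that berth. It is therefore free again, and remains so.

After a finite time, all vehicles are thus free and more than $18\tau$ apart. All later knots of level $0$ vanish, which gives (O4). ∎

## VI. Formation Path Following and Optimality

### A. Formation Path Following

Let $p_p(t)$ traverse the path with a prescribed timing, and let $\mathbf R_p(t)$ be the path-tangential frame. As in [1], the formation is given by vectors $p_{f,i}$ with zero sum. In the water frame, the desired positions are
$$g_i(t)=p_p(t)+\mathbf R_p(t)p_{f,i}-V_ct .$$

**Corollary 1.** Let Assumption 3 hold. Suppose that $\dot g_i\in\mathcal V(\beta/4)$, $|\ddot g_i|\le a/8$, and $|p_{f,i}-p_{f,j}|>d_C$ for $i\ne j$. Then there are commands for which, from every initial state (3), the vehicles never collide, COLAV switches off in finite time, and $p_i-g_i\to0$. In particular, the formation error and the path-following error of the barycenter tend to zero. This holds for the hand points of the AUVs (1) under the conditions of Lemma 1.

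*Proof.* Put $\tilde y_i=y_i-g_i$ and
$$\nu_i^*=\dot g_i-\frac\beta{12}\frac{\tilde y_i}{\sqrt{1+|\tilde y_i|^2}} .$$
Then $\nu_i^*\in\mathcal V(\beta/3)$ and $|\dot\nu_i^*|\le\frac18+\frac{3\beta}{12}\le\frac14$.

Let $\zeta$ and $\zeta^*$ be the coordinates $(\chi,e)$ of $\dot y_i$ and $\nu_i^*$, with the courses lifted continuously to $\mathbb R$. Horizontal speeds lie in $[\frac34,\frac54]$, so $|\dot\zeta^*|\le\frac13$. Let $c_i$ be the acceleration that gives
$$\dot\zeta=-\tfrac25\frac{\zeta-\zeta^*}{|\zeta-\zeta^*|}\quad\text{if }\zeta\ne\zeta^*,\qquad \dot\zeta=\dot\zeta^*\quad\text{otherwise}.$$
Then $|c_i|\le\frac54\cdot\frac25=\frac12$. The deviation $e$ moves toward, or coincides with, a point of norm at most $\beta/3$. So Assumption 2 holds.

While the vehicle obeys, $|\zeta-\zeta^*|$ decreases at rate at least $1/15$ until it vanishes. After that $\dot y_i=\nu_i^*$, and hence $\tilde y_i\to0$. The commands are therefore separating, and Theorem 1 applies. ∎

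### B. Optimality

The usual head-on encounter gives the matching lower bound.

**Proposition 1.** Let $n\ge2$. Any task that achieves (O1)–(O3) in the setting of Section III has
$$\min\{d_C,d_R\}\ge\max\{2\sqrt{\rho d},\,d\}\ge\tfrac23\big(\sqrt{\rho d}+d\big).$$

*Proof.* Let two distant vehicles approach head-on at speed $U$ with zero commands, all others being far away. By (O2), they go straight until their distance is $d_C$. They also go straight until it is $d_R$, because before then neither can tell that it is not alone.

They therefore reach the distance $r=\min\{d_C,d_R\}$ head-on, so $r\ge d$. A time $t=r/(2U)$ later, their distance is at most $at^2=r^2/(4\rho)$. This must be at least $d$. ∎

## VII. Conclusions and Future Work

Within the envelope (2), and under Assumptions 2 and 3, a fleet of any size needs the same order of activation distance as two vehicles. Collision avoidance at this distance can be designed without knowledge of the other tasks, and it hands control back to any separating commands in finite time.

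We have not bounded this time, nor the computation and bandwidth required. Other open problems are a usable constant, robustness to delays and disturbances, and removing the logarithms from the communication range.

## Appendix A: Proof of Lemma 1

Differentiating the hand point gives
$$\mathbf R^{\rm T}\dot p=[u,\ v+lr,\ w-lq]^{\rm T}.$$
The three inputs can therefore assign $\ddot p$. The same identity expresses $u,r,q$ through $e$ and $\zeta=(\psi-\chi,v,\theta,w)$. By (1), we obtain $\dot\zeta=\Phi(\zeta,e,\dot\chi)$, where $\Phi$ is smooth near the origin and $\Phi(0)=0$.

The Jacobian $\partial_\zeta\Phi(0)$ is block diagonal, with blocks
$$
\begin{bmatrix}-U/l&-1/l\\-X_vU/l&Y_v-X_v/l\end{bmatrix},\qquad
\begin{bmatrix}-U/l&1/l\\g_0-X_wU/l&Y_w+X_w/l\end{bmatrix},
$$
where the coefficients are evaluated at $U$. The determinants $-UY_v/l$ and $-(UY_w+g_0)/l$ are positive. The traces are negative for large $l$. Fix such an $l$, so that both blocks are Hurwitz.

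Let $\mathcal N$ be a small sublevel set of a quadratic Lyapunov function. On its boundary, the function strictly decreases when $(e,\dot\chi)=0$. By compactness, the same is true for $|e|\le\beta$ and $|\dot\chi|\le2a/U$, provided $\beta$ and $a$ are small. Hence $\mathcal N$ is invariant along every curve (2).

The velocities and inputs are continuous functions of $\zeta$, $\dot p$ and $\ddot p$. This gives the stated bounds for small $\mathcal N$ and $\beta$. ∎

## Appendix B: Proof of Lemma 2

Let $\hat\nu$ be the unit horizontal direction of $\nu$, and let $\mathbf k$ be the vertical unit vector. With $\gamma=(\gamma^1,\gamma^2)$, the field (7) is
$$h(t,\nu)=\omega\,\mathbf k\times\nu+\tfrac14\big((1+\gamma^1)\hat\nu+\gamma^2\mathbf k-\nu\big).$$
On $\mathcal V(\beta)$, the map $\nu\mapsto\hat\nu$ is $2$-Lipschitz. Hence $h$ is $1$-Lipschitz there. Also $|h|\le\frac3{16}+\frac9{64}<\frac13$, and the flow of $h$ preserves $\mathcal V(\beta)$.

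For a held vehicle, (5) and (6) give $|\ddot y_i-h_i(t,\dot y_i)|\le30\eta$. Thus
$$\tfrac{d}{dt}|e(\dot y_i)|\le\tfrac14\big(\beta/8-|e(\dot y_i)|\big)+30\eta,$$
which is negative near $|e|=\beta/2$. Together with Assumption 2, this keeps $\dot y_i$ in $\mathcal V(\beta/2)$.

The bounds on velocities and accelerations now follow from (5) and (6). A forecast differs from $y_i(t_m^k)$ by at most
$$4s_k(\tfrac32+6\eta)+\sum_{k'\le k}W_{k'}\le7s_k.$$

Finally, $\ddot z_i-h_i(t,\dot z_i)$ vanishes while the vehicle is held. While it is free, its norm is at most $\frac12+24\eta+\frac13\le1$. Since $4s_k\le\frac12$, Grönwall's inequality gives $|\dot z_i-\dot{\hat z}_i|\le2\vartheta$. Integration gives the last claim. ∎

## Appendix C: Proof of Lemma 3

The bound on free vehicles follows by covering the ball of radius $r+2\tau$ with sets of diameter $2\tau$ at the start of the step.

*The program.* A free vehicle that displaces another is within $2\tau$ of it, and so satisfies (F2). Its former berth is thus within $4\tau$ of it. It follows that at every revision, $y_i$ is within $6\tau$ of its berth, and $z_i$ is within $C\sigma$.

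After the unit delay, choose $\omega$ to match the course of $o$, which takes time at most $32\pi$. Also choose $\gamma=-(\beta/8)e/|e|$ until $e=0$, which takes time at most $32$, and then set $\gamma=0$. Now $\dot z_i=\dot o$.

Next, move $z_i-o$ along a segment to the lattice point of the berth, with the profile $\phi$ and duration $C'\sigma$. Along this motion, $e$, $\dot e$ and $\dot\chi-\frac1{16}$ have size at most $C/C'$. For large $C'$, the program $\omega=\dot\chi$, $\gamma=e+4\dot e$ therefore satisfies (7). Afterwards use $(\omega,\gamma)=(\frac1{16},0)$.

In particular, every vehicle is always within $C\sigma$ of its berth.

*Parking.* Once $z_i$ rests at its berth, the exemption rule switches off the levels with $s_k^2>\tau$ from the top down. These levels are long, since $\tau L^2<1$ for $\tau\le1/512$. Level $k$ needs at most $4s_k$ more time than the level above it, so the total is at most $1$. The remaining offsets in $y_i$ sum to less than $\tau$. The vehicle is therefore parked within a time $T=C\sigma$.

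*Owners of a berth.* A displacement exchanges two berths and changes no owner count. So the count at a berth rises at time $t$ only if a free vehicle takes that berth and no parked owner is left. In that case, every owner was free or displaced at some step in $[t-T-\tau,t]$.

Consider the last such event for each owner. It was caused by a free vehicle within $4\tau$ of this berth, and there are at most $C$ of those per step. The count after any rise is thus at most $C\sigma/\tau$, and this bound holds at all times.

The vehicles in a ball of radius $r\ge\sigma$ own berths in a ball of radius $Cr$, which contains at most $C(r/\tau)^3$ berths. ∎

## Appendix D: Proofs of Lemmas 4 and 5

### A. Probability of a Near Miss

Let $\xi,\xi'$ be independent and uniform in $B(W)$. For fixed $\mu$, one of the coefficients in (4) is at least $1/2$. Conditioning on the other knot gives, for any point $x$,

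$$\mathbb P\big(|x+(1-\phi)\xi+\phi\xi'|\le\varepsilon\big)\le(2\varepsilon/W)^3.\tag{13}$$

Now let $f:[0,1]\to\mathbb R^3$ have a Lipschitz derivative, and let $\Lambda\ge1$. Suppose that $|f'|\le\Lambda W$ throughout, or that $|f''|\le\Lambda W$ throughout. We claim that

$$\mathbb P\Big(\min_\mu|f+(1-\phi)\xi+\phi\xi'|\le\varepsilon\Big)\le C\Lambda(\varepsilon/W)^2.\tag{14}$$

Scale so that $W=1$. We may assume $\varepsilon\le1$, and then only the set $E=\{|f|\le2\}$ matters. Let $P=\max|f'|$.

- If $P\le2\Lambda$, take a grid of step $\varepsilon/(2\Lambda)$ on $[0,1]$.
- If $P>2\Lambda$, then $|f''|\le\Lambda$, so the component of $f'$ in some fixed direction is at least $P/2$ throughout. Hence $E$ lies in an interval of length $8/P$. Take a grid of step $\varepsilon/P$ on it.

In both cases there are at most $C\Lambda/\varepsilon$ grid points. Between a point of $E$ and the nearest grid point, $f$ changes by at most $\varepsilon$ and the offset by at most $3\varepsilon$. Applying (13) with $5\varepsilon$ at each grid point proves (14).

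### B. Proof of Lemma 4

Round the probe to a grid probe $\alpha$, rounding the velocity toward zero. The error on $J$ is at most $\tau^2\le s_{k-1}^2$. Every vehicle to be counted thus has $Z_{i\alpha}(\xi_{i,m},\xi_{i,m+1})=1$.

Put $\varepsilon=3s_{k-1}^2$, and let $\mathbb EZ_{i\alpha}$ be the mean over both knots. Applying (14) to $f_{i,m}-\ell$ with $\Lambda=2^k/\eta$ gives
$$\mathbb EZ_{i\alpha}\le C2^k(\varepsilon/W_k)^2.$$
All speeds are bounded, so (13) on a time grid of step $\varepsilon$ in $J$ also gives
$$\mathbb EZ_{i\alpha}\le C(1+s_*/\varepsilon)(\varepsilon/W_k)^3.$$
Use the first bound if $W_k<s_*$, and the second otherwise. In both cases,

$$\mathbb EZ_{i\alpha}\le C2^k\frac{\varepsilon^2(\varepsilon+s_*)}{W_k^2(W_k+s_*)}\le C16^k\frac{V_{k-1}}{V_k}.\tag{15}$$

Since $\varepsilon+W_k\le s_k^2$, at most $N$ vehicles have $Z_{i\alpha}\not\equiv0$. At both $t_m$ and $t_{m+1}$, they lie in a ball of radius $Cs_k$, and so occupy at most $C(\lambda_k/L)^3$ cubes.

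For each cube, the probes in $\mathcal A$ start within distance $C$ of it. Hence $|\mathcal A|\le\tau^{-C}$ and $\ln|\mathcal A|\le CL$. Summing (8) over these cubes, first at $t_{m+1}$ and then at $t_m$, bounds the count by
$$4\sum_i\mathbb EZ_{i\alpha}+C\lambda_k^3.$$
Now apply (15). ∎

### C. Proof of Lemma 5

*Locality.* Since $\varepsilon_k\le W_k$, we have $Z_{ij}^m\equiv0$ unless $\{i,j\}\in G_m$. By Lemma 2, such a pair is within $15s_k$ at $t_m$, and hence within $18s_k$ at $t_{m+1}$. Thus $F_{ij}\equiv0$ for pairs more than $18s_k$ apart.

The round of a vehicle therefore depends only on data within $CLs_k$. Its knot depends on chains of successively earlier vehicles, with steps of length at most $18s_k$. Along such a chain, the pair (round, color) is monotone and takes at most $CL$ values. While it is constant, the chain stays in one cube. The total range is thus at most $CLs_k\le C\tau L^2$.

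*One decision.* Suppose that $D(\bar F)\le\Theta_k$, and that a vehicle survives $j$ rounds. Let $S_0$ consist of this vehicle. For $0\le g<j$, obtain $S_{g+1}$ by adding to $S_g$ all vehicles within $18s_k$ of it that survive $j-g-1$ rounds.

Each member of $S_g$ survives $j-g$ rounds, so its weight into $S_{g+1}$ exceeds $4\Theta_k$. Hence
$$2\Theta_k|S_g|<\sum_{\{i,i'\}\subset S_{g+1}}\bar F_{ii'}\le\Theta_k|S_{g+1}| .$$
Lemma 3 now gives $2^j\le|S_j|\le C(1+j)^3(\sigma/\tau)^4$. Thus $j<C_2L$ for a suitable $C_2$, and no vehicle is left for the further round.

Every vehicle therefore has weight at most $4\Theta_k$ to earlier vehicles. Charging each pair to its later member, (12) gives

$$D\big(F_{ij}(\xi_{i,m}-\xi_{j,m})\big)\le32\Theta_k.\tag{16}$$

*Induction on $m$.* In the variable $\mu$, the difference of two forecasts has $|f''|\le2s_k^2$ and $|f'|\le4s_k$. Use the first bound if $\sigma=1$. If $\sigma>1$, then $k=0$ and $W_0=\eta\tau$, and we use the second. In both cases, (14) applies with $W=2W_k$ and $\Lambda=2^{k+1}/\eta$.

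For a suitable $C_0$, the means of the $Z_{ij}^m$ therefore have density at most $\Theta_k/2$. So $D(\bar F)\le\Theta_k$ for $m=3$.

If (16) holds at $t_{m-1}$, then the mean of the last term in (10) has density at most $32\Theta_k/64$. Hence $D(\bar F)\le\Theta_k$ at $t_m$, and (16) holds for all $m\geq3$.

At $t_{m+1}$, the last term in (10), evaluated at the chosen knots, is $H_m/64$. Thus $D(H_m)\le2^{11}\Theta_k$. ∎

## Appendix E: Proof of Lemma 6

If $K=0$, then $\sigma/\tau\le512$. Neighbors in $G_m^0$ are within $15\tau$ at $t_m^0$, so Lemma 3 bounds all degrees by $C$. Assume from now on that $K\ge1$.

We prove two claims by downward induction on $k$:

- for $k\ge k_*$, the load of level $k$ is at most $N_k$;
- for $k\le k_*$, we have $D(G_m^k)\le N_k$ for all $m\ge3$.

*Top level.* By Lemmas 2 and 3, the load is at most $C\tau^{-4}$. Since $s_{K+1}>1/8$, we have $V_K\ge s_K^6\ge C^{-K}$. The load is thus at most $N_K$ for large $C_1$.

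*Level $k_*$.* On its window, a forecast stays within $s_*^2/2$ of its initial tangent motion, which defines a probe. Since $3W_{k_*}\le s_*^2/2$, all its neighbors in $G_m^{k_*}$ are $s_*^2$-close to that probe. So the first claim at this level implies the second.

*From $k$ to $k-1$.* Fix a window $I_{m'}^{k-1}\subset I_m^k$ with $m'\ge3$, and put $t'=t_{m'}^{k-1}$. We must count either the forecasts close to a probe or the neighbors of a vehicle. By Lemma 2, the vehicles in question lie in a ball of radius $15s_{k-1}$ at time $t'$.

If $m\le2$, they started in a ball of radius $Cs_k$. By (3), there are at most $C\lambda_k^3\le C^k\lambda_{k-1}^3$ of them, which suffices.

Let $m\ge3$. Then $t'\ge t_{m+1}^k$. Call a vehicle *unreliable* if it is free for more than $W_{k-1}/(16s_k)$ during $[t_m^k,t_m^k+4s_k]$. The vehicles in question stay in a ball of radius $Cs_k$ throughout this interval. By Lemma 3, their total free time is at most $Cs_k\lambda_k^3$. The number of unreliable ones is therefore at most

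$$C\lambda_k^3s_k^2/W_{k-1}\le C^k\lambda_{k-1}^3.\tag{17}$$

For every other vehicle, we apply Lemma 2 to both forecasts, noting that the forecast at level $0$ is exact. This gives

$$|f_{i,m'}^{k-1}-f_{i,m}^k-b_i^k|\le W_{k-1}\quad\text{on }I_{m'}^{k-1}.\tag{18}$$

*Case 1: $k$ is short.* By (18), an edge of $G_{m'}^{k-1}$ with no unreliable end belongs to $H_m^k$. Each vehicle has at most (17) unreliable neighbors. Lemma 5 thus gives
$$D(G_{m'}^{k-1})\le C2^k(s_{k-1}/s_k)^4N_k+C^k\lambda_{k-1}^3 .$$
Since $s_k^2\le s_*$, we have $(s_{k-1}/s_k)^4\le2V_{k-1}/V_k$. The right side is at most $N_{k-1}$ for large $C_1$.

*Case 2: $k$ is long.* Fix a probe in $I_{m'}^{k-1}$, and count the forecasts $f_{i,m'}^{k-1}$ that are $s_{k-1}^2$-close to it. The unreliable vehicles are bounded by (17). By (18), Lemma 4 bounds the other vehicles that are exempt at neither $t_m^k$ nor $t_{m+1}^k$.

Consider a vehicle that is exempt at one of these two times. Then $s_k^2>\tau$, and its offsets above level $k$ vanish on $I_m^k$. Accelerations are bounded, so $f_{i,m'}^{k-1}$ stays within $Cs_k^2$ of the berth that the vehicle owned at that time. At the start of $J$, this berth lies within $C(s_k^2+s_*)$ of the probe.

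Each berth has at most $C/\tau$ owners by Appendix C, and $s_*\le Ls_k^2$. The number of these vehicles is thus at most
$$C(s_k^2+s_*)^3\tau^{-4}\le CL^2V_k\tau^{-4}\le C^kL^2V_{k-1}\tau^{-4}.$$

The three counts sum to at most $N_{k-1}$ for large $C_1$. None of the constants above depends on $C_1$, so one choice of $C_1$ closes the induction.

*Summation.* Unrolling (11) gives
$$N_0\le\sum_{k=0}^KC^{k+1}2^{2k^2}\frac{V_0}{V_k}M_k .$$
We have $V_0/V_k\le\lambda_k^{-4}$, $V_0\le2\tau^5L$, and $\lambda_k\le1/\tau$. Since $\tau L^3\le C\sqrt\tau$, it follows that
$$\frac{V_0}{V_k}M_k\le\lambda_k^{-1}+2\tau L^3\le C\lambda_k^{-1/2}=C2^{-3k^2}.$$
Hence $N_0\le\sum_{k\ge0}C^{k+1}2^{-k^2}$, which is finite and depends only on $\beta$. ∎
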